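\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Compressed Blind De-convolution of Arbitrary Spike Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x$ be the response of an unknown all-pole system of order $p$ to an unknown input with $k$ spikes among $n$ positions. Can $x$ be reconstructed efficiently from a few samples of a random convolution, if nothing else is known? Saligrama and Zhao gave a guarantee for systems of constant order with exponentially decaying response, driven by well separated spikes of bounded dynamic range. We remove all four assumptions. A restricted isometry property of order $O(kp)$ lets a polynomial-time algorithm recover every such $x$ exactly, so $O(kp\log^4n)$ random samples suffice. Up to logarithmic factors, no decoder can work under a restricted isometry property of smaller order. For stable systems we also obtain an error proportional to the measurement noise. Exact recovery extends to ARMA models with unknown zeros and to non-causal models.
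\end{abstract}

\section{Introduction}

Seismic traces and neuronal recordings are commonly modeled as a train of spikes $u$ blurred by an unknown filter with impulse response $h$. The signal $x=h*u$ has few degrees of freedom, but it need not be sparse, and the dictionary in which it is sparse depends on $h$. In compressed blind de-convolution, $x$ passes through a known random filter $g$, and only $m$ consecutive samples of $y=g*x$ are kept.

Saligrama and Zhao \cite{SZ} introduced this problem for autoregressive (AR) filters of order $p$. Their main theorem states that a linear program recovers $u$ under four assumptions:
\begin{enumerate}
\item The order $p$ is constant.
\item The response decays: $|h_t|\le M\rho^t$ with $\rho<1$.
\item Any two spikes are more than $l$ apart, where
\begin{equation}\label{eq:l}
l=p+\frac{\log\frac{2}{1-\rho}+p\log\frac{6M\beta_{\max}}{\beta_{\min}}}{\log(1/\rho)}.
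\end{equation}
\item The spike magnitudes lie in $[\beta_{\min},\beta_{\max}]$.
\end{enumerate}
The sensing matrix must have the restricted isometry property (RIP) of order at least $kl$. This order exceeds $kp$, and it diverges as a pole approaches the unit circle or the dynamic range grows. They also show that their program can fail on two adjacent spikes.

We prove that RIP of order $25k(2p+1)$ suffices by itself for recovering $x$ in polynomial time. The spikes may be adjacent and may have any amplitudes, and the poles may lie anywhere. We also treat noisy compressed measurements, which \cite{SZ} defers, and unknown zeros, for which \cite{SZ} proposes an iteration without a guarantee.

\subsection{Comparison with Earlier Work}

If the AR filter is known, applying its inverse to $y$ gives a standard compressed sensing problem. For an unknown filter, later results use other models or further assumptions. Hegde and Baraniuk \cite{HB} bound the number of measurements needed for separated pulses of finite length, and decode by alternating minimization without a global guarantee. Lee, Li, Junge and Bresler \cite{LLJB} recover signals that are sparse in random dictionaries from a subsampled convolution. Sun and Donoho \cite{SD} analyze $\ell_1$ inverse filtering for uncompressed data and random inputs. Recent work on system identification \cite{KL,PTHV} observes the whole trajectory and imposes probabilistic or geometric conditions on the input. Annihilating filter methods recover piecewise sinusoids using specially designed sampling kernels \cite{BDB}. We know of no earlier efficient decoder for random convolution samples that covers all AR filters and all sparse inputs.

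\subsection{Our Approach}

We start from the observation of \cite{SZ} that convolutions commute. It implies that some unknown combination of shifts of $y$ is the measurement vector of $u$. So we know a subspace of dimension $O(p)$ that contains the measurements of a sparse vector. The difficulty is that the sparse vector need not have the smallest $\ell_1$ norm among the candidates.

We therefore locate the spikes before estimating the filter. If the right vector in the subspace were known, orthogonal matching pursuit (OMP) would find the spikes in $O(k)$ steps, whatever their amplitudes \cite{Zhang,CDD}. We show that $O(p)$ columns can do the work of one OMP step for \emph{every} vector in the subspace at once. These columns form a volumetric spanner in the sense of Hazan and Karnin \cite{HK,BMV}. After $O(k)$ rounds we have $O(kp)$ positions that include all the spikes, and linear algebra finishes the job.

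Rank-aware pursuits \cite{DE} also work with a residual subspace, but assume that its vectors share a small support. Here almost all of them may be dense. Repeated selection of a small representative set also appears in the peeling method of \cite{AHY}.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:alg} gives the algorithm and the results, and Section~\ref{sec:ext} gives the extensions. Section~\ref{sec:p1} proves the main theorem, beginning with an easy case. The remaining proofs are in Sections~\ref{sec:p2}--\ref{sec:p4}.

\section{Problem Set-up}\label{sec:setup}

We identify a real sequence that vanishes at negative times with its power series in $z$, so that convolution is multiplication. Let $k,p\ge1$ be known. The process is
\[
x=u/A,\qquad A(z)=1+a_1z+\dots+a_pz^p=\prod_{j=1}^p(1-\alpha_jz).
\]
The $a_i$ are arbitrary real numbers, and the $\alpha_j$ are called the poles. The input $u$ is $k$-sparse and supported in $\{0,\dots,n-1\}$. The process is \emph{stable} if all $|\alpha_j|<1$.

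\subsection{Toeplitz Matrices}

Fix a starting time $\tau\ge0$ and put $W_i=\{\tau+i,\dots,\tau+m-1\}$. We observe $y=gx$ on $W_0$. Write $\|f\|_{W_i}$ for the Euclidean norm of $f$ on $W_i$, and $\|B\|_\T=\max_{|z|=1}|B(z)|$. If $\deg B\le j$, then $Bf$ on $W_{i+j}$ depends only on $f$ on $W_i$, and
\begin{equation}\label{eq:window}
\|Bf\|_{W_{i+j}}\le\|B\|_\T\,\|f\|_{W_i}.
\end{equation}
Define
\[
G_L=(g_{t-j})_{t\in W_{p+L},\ 0\le j<n+L},\qquad Y=(y_{t-i})_{t\in W_{2p},\ 0\le i\le2p}.
\]
The matrix used in \cite{SZ} is $G_0$. The matrix $G_L$ is made of the same taps, with $L$ fewer rows and $L$ more columns. The matrix $Y$ is known from the data. Since $z^iAy=gz^iu$,
\begin{equation}\label{eq:range}
G_p(z^iu)\in\range(Y),\qquad 0\le i\le p.
\end{equation}

\subsection{Random Filters}

The restricted isometry constant $\delta_s(\Phi)$ is the least $\delta$ such that
\[
(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2
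\]
for all $s$-sparse $v$. We use the following result of Krahmer, Mendelson and Rauhut.

\begin{lem}[{\cite[Theorem 1.1 and Section 4]{KMR}}]\label{lem:kmr}
Let $\Phi$ consist of any $m'$ fixed rows of an $N\times N$ circulant matrix with independent standard Gaussian or Bernoulli $\pm1$ generators, divided by $\sqrt{m'}$. If $m'\ge Cs\log^2s\log^2N$, then $\delta_s(\Phi)\le1/4$ with probability at least $1-N^{-\log N\log^2s}$.
\end{lem}

\begin{rem}
Our deterministic guarantees hold for every $\tau$. For random filters we take $\tau=n$, so that sampling starts after the last possible spike. In \cite{SZ}, $\tau=n-m$, and the last columns of $G_0$ are truncated. This placement needs adjusting, because it rules out $\delta_2(G_0)\le1/4$. Indeed, with $m'=m-p$, the norms of columns $n-1$, $n-m'$ and $n-m'-1$ would force $g_0^2\ge3/4$ and $g_{m'}^2\ge1/4$. The first and third of these columns have inner product $g_0g_{m'}$, which then exceeds $1/4$ in magnitude. Another remedy is to apply a full Toeplitz matrix to $(x_0,\dots,x_{n-1})$. Section~\ref{sec:noncausal} covers that version.
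\end{rem}

\noindent{\bf Notation:} The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to coefficients. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The letter $C$ denotes absolute constants.

\section{Spanner Pursuit Algorithm for AR Models}\label{sec:alg}

Let $Z$ be a matrix with $d$ columns. Call a set $J$ of at most $3d$ row indices a \emph{spanner} of $Z$ if
\begin{equation}\label{eq:spanner}
\|Zc\|_\infty\le\|(Zc)_J\|_2\qquad\text{for all }c\in\R^d.
\end{equation}
Bhaskara, Mahabadi and Vakilian \cite[Theorem 3.6]{BMV} show that a deterministic local search, with $O(d\log 2d)$ swaps, finds at most $3d$ rows such that every row is a combination of them with a coefficient vector of Euclidean norm at most one. By Cauchy--Schwarz these rows form a spanner.

The \emph{spanner pursuit} for a pair of matrices $(\Phi,Y)$ starts from a set $S=S_0$ of column indices of $\Phi$. In each round it adds to $S$ a spanner of
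\[
Z=\Phi^T(I-\Pi_S)Y,
\]
where $\Pi_S$ is the orthogonal projection onto the span of the columns of $\Phi$ indexed by $S$. Our decoder is as follows.

\medskip
\noindent{\bf (1) Inputs:} The samples of $y$, the filter $g$, and the bounds $n,k,p$.

\noindent{\bf (2) Locate the spikes:} Run $8k$ rounds of the pursuit for $(G_p,Y)$ from $S_0=\emptyset$. Put
\[
S^-=\{0\le t<n:\ t,t+1,\dots,t+p\in S\}.
\]
\noindent{\bf (3) Reconstruction:} Find any solution $(\hat A,\hat u)$ of the linear system
\begin{equation}\label{eq:system}
\hat Ay=g\hat u\ \text{ on }W_p,\qquad \hat A(0)=1,\quad\deg\hat A\le p,\quad\supp\hat u\subseteq S^-,
\end{equation}
and return $\hat u/\hat A$.

\medskip
The number of arithmetic operations is polynomial in $n,m,k,p$. The following is our main result.

\begin{thm}\label{thm:main}
Let $s=25k(2p+1)$ and suppose $\delta_s(G_p)\le1/4$. For every $A$ of order at most $p$ and every $k$-sparse $u$, the system \eqref{eq:system} is solvable, and every solution satisfies $\hat u/\hat A=x$.

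If $A$ and $u$ are coprime polynomials, or if the first spike is followed by $p$ zeros, then $A$ and $u$ are also recovered in polynomial time.
\end{thm}

The last statement needs some condition, since multiplying $A$ and $u$ by a common factor does not change $x$. Assumption 3 of \cite{SZ} implies the second of our two conditions.

For $\tau=n$, the matrix $G_p$ is a submatrix of the circulant generated by $g_0,\dots,g_{n+m-1}$. Applying Lemma~\ref{lem:kmr} after rescaling $g$ gives the following.

\begin{cor}\label{cor:random}
Let $g$ have independent standard Gaussian or Bernoulli $\pm1$ taps, let $\tau=n\ge2$, and let
\[
Ckp\log^2(2kp)\log^2n\le m\le n.
\]
With probability at least $1-n^{-\log n}$, the conclusions of Theorem~\ref{thm:main} hold for all $(A,u)$ simultaneously.
\end{cor}

The order $s$ is always less than $75kl$, with $l$ as in \eqref{eq:l}, and it is less than $kl$ once $\rho\ge0.97$. Since $x$ has only $O(k+p)$ parameters, one might hope for a much smaller order. The next theorem shows that order $kp/\log^4(2kp)$ is necessary, up to a constant, even with unlimited computation.

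\begin{thm}\label{thm:lower}
Let $k,p,\sigma$ be positive integers with $p\ge C\sigma\log^4(2kp)$. There exist $m<n$, $\tau$ and $g$ such that $\delta_{k\sigma}(G_p)\le1/4$, and yet two distinct stable AR processes of order at most $p$, with $k$-sparse inputs, give the same samples.
\end{thm}

\begin{rem}
The filter in Theorem~\ref{thm:lower} is specially constructed, so the theorem concerns guarantees based on RIP. We do not know whether $(k+p)\log^{O(1)}n$ samples of an i.i.d.\ filter allow efficient recovery of all such processes.
\end{rem}

\subsection{Noisy Measurements}

Suppose we observe $\tilde y=y+e$, where $\|e\|_{W_0}\le\eta$ for a known $\eta>0$. An approximate solution of \eqref{eq:system} may now have a pole on the unit circle, so dividing by $\hat A$ is unsafe. We combine several approximate solutions instead.

Run step (2) on $\tilde y$. For a real polynomial $B$ of degree at most $p$, let $u_B$ be the minimum-norm minimizer of $\|B\tilde y-gv\|_{W_p}$ over $v$ supported in $S^-$. The map $B\mapsto u_B$ is linear, so
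\[
\|B\|_*^2=\|B\|_2^2+\eta^{-2}\|B\tilde y-gu_B\|_{W_p}^2
\]
is a positive definite quadratic form. Compute an orthonormal basis $B_0,\dots,B_p$ for it, and return the rational function
\begin{equation}\label{eq:xhat}
\hat x(z)=\frac{\sum_iB_i(1/z)\,u_{B_i}(z)}{\sum_iB_i(1/z)\,B_i(z)}.
\end{equation}
The denominator is positive on the unit circle. We identify $\hat x$ with its sequence of Fourier coefficients there.

\begin{thm}\label{thm:noise}
Assume the RIP hypothesis of Theorem~\ref{thm:main}. For every stable $A$ and every $k$-sparse $u$,
\[
\|\hat x-x\|_2\le32(p+2)^{3/2}\kappa^2\eta,\qquad\text{where }\kappa=\frac{\max_{|z|=1}|A(z)|}{\min_{|z|=1}|A(z)|}.
\]
\end{thm}

The decoder does not need to know $\kappa$. No separation or minimum amplitude is assumed.

\subsection{$\ell_1$-minimization for Separated Spikes}

The program of \cite{SZ} is
\begin{equation}\label{eq:lp}
\min_{\hat u\in\R^n,\ \hat A}\|\hat u\|_1\quad\text{subject to}\quad\hat Ay=g\hat u\text{ on }W_p,\quad\hat A(0)=1,\quad\deg\hat A\le p.
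\end{equation}
It does need some separation. However, that separation can be chosen independently of both the amplitudes and the decay rate.

\begin{thm}\label{thm:lp}
Let $L\ge p$ be an integer, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] all poles satisfy $|\alpha_j|\le1$, and $L=14p^2$;
\item[(ii)] $h=1/A$ satisfies $|h_t|\le M\rho^t$ with $0<\rho<1$, and $2^pM\rho^{L-p+1}\le\sqrt{(1-\rho^2)/5}$.
\end{enumerate}
If $u\ne0$, its spikes are more than $L$ apart, and $\delta_{2k(L+1)}(G_L)\le1/4$, then $(A,u)$ is the unique minimizer of \eqref{eq:lp}.
\end{thm}

Under the assumptions of \cite{SZ}, condition (ii) holds with $L=\lfloor l\rfloor$, because $M\ge1$ and hence $2^pM\rho^{l-p}\le(1-\rho)/6$.

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:main} allows adjacent spikes. We can therefore absorb both the zeros of a filter and boundary effects into the input.

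\subsection{ARMA Model}

Let $x=Bu/A$, where $B(0)=1$ and $\deg B\le q$, and where $A$, $B$ and $u$ are all unknown.

\begin{thm}[Unknown Zero Locations]
Assume the hypothesis of Theorem~\ref{thm:main} with $(n,k)$ replaced by $(n+q,k(q+1))$. Then $x$ is recovered in polynomial time. If the first spike is followed by $p+q$ zeros, so are $B/A$ and $u$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} to the $k(q+1)$-sparse input $Bu$. For the second claim, let $t_0$ be the first index with $x_{t_0}\ne0$ and put $f=z^{-t_0}x/x_{t_0}$. Then $f\equiv B/A$ modulo $z^{p+q+1}$. Solve the linear system $A'f\equiv B'$ modulo $z^{p+q+1}$, with $A'(0)=1$, $\deg A'\le p$ and $\deg B'\le q$. The polynomial $A'B-AB'$ has degree at most $p+q$ and is divisible by $z^{p+q+1}$, so it is zero. Thus $B'/A'=B/A$ and $u=A'x/B'$.
\end{proof}

\subsection{Non-causal Models and Finite Records}\label{sec:noncausal}

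Now let $x\in\R^n$, $n\ge p$, be extended by zeros. For $\tau\ge n$, the samples are the product of $x$ with a full $m\times n$ Toeplitz matrix. Suppose that
\begin{equation}\label{eq:noncausal}
\sum_{i=0}^pa_ix_{t-i}=0\quad\text{for all but $k$ of the times }p\le t<n,
\end{equation}
for some unknown nonzero $(a_0,\dots,a_p)$. After a shift of the time index this includes two-sided recurrences, with arbitrary boundary values.

\begin{thm}
Form $G_p$ with $n+p$ in place of $n$. If $\delta_{s+5p}(G_p)\le1/4$, where $s=25k(2p+1)$, then every $x$ satisfying \eqref{eq:noncausal} is recovered in polynomial time.
\end{thm}

\begin{proof}
Divide $\sum_ia_iz^i$ by its lowest nonzero term to get $A$ with $A(0)=1$. Then $u=Ax$ has degree less than $n+p$, and it has at most $k$ nonzero entries outside $[0,p)\cup[n-p,n+p)$. Start the pursuit from $S_0=[0,2p)\cup[n-p,n+2p)$, which has at most $5p$ elements. Each $z^iu$ with $0\le i\le p$ has at most $k$ nonzero entries outside $S_0$. Lemma~\ref{lem:pursuit} below permits this initial set, and the proof of Theorem~\ref{thm:main} applies unchanged.
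\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

The main step is the following lemma, which does not use the Toeplitz structure.

\begin{lem}\label{lem:pursuit}
Let $Y$ have $d$ columns, and suppose $\delta_{|S_0|+(24d+1)k}(\Phi)\le1/4$. Let $S$ be the result of $8k$ rounds of the pursuit for $(\Phi,Y)$, started from $S_0$. For every $f\in\range(Y)$ and every $v$ with at most $k$ nonzero entries outside $S_0$,
\[
\|v_{S^c}\|_2\le16\|f-\Phi v\|_2.
\]
\end{lem}

\subsection{Identity Matrix Case}

To see the idea, take $\Phi=I$ and $f=v=Yc$. In any round, $Zc=v_{S^c}$. If this vector is nonzero, then \eqref{eq:spanner} forces the spanner to contain one of its nonzero positions. After $k$ rounds the support of $v$ has been found, although $c$ is still unknown.

For a general $\Phi$, a round may find no new spike. We will show that it still reduces the residual, and that each spike can account for only a bounded amount of relative reduction.

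\subsection{General Case}

\begin{proof}[Proof of Lemma~\ref{lem:pursuit}]
Put $\epsilon=\|f-\Phi v\|_2$, and let $S_i$ be the set after $i$ rounds. Write
\[
r_i=(I-\Pi_{S_i})f=f-\Phi w_i,\qquad\supp w_i\subseteq S_i,\qquad E_i=\|r_i\|_2^2.
\]
The sequence $E_i$ is nonincreasing. RIP applies to every vector supported in $S\cup\supp v$. In particular,
\begin{equation}\label{eq:missing}
\tfrac{\sqrt3}{2}\|v_{S_i^c}\|_2\le\|\Phi(v-w_i)\|_2\le\sqrt{E_i}+\epsilon.
\end{equation}
If $\sqrt{E_{8k}}\le12\epsilon$, the lemma follows because $26/\sqrt3<16$. We therefore assume $\sqrt{E_i}>12\epsilon$ for all $i\le8k$ and derive a contradiction.

\medskip\noindent\emph{Step 1: a round does the work of an OMP step.}
Write $f=Yc$. The matrix $Z$ formed from $S_i$ satisfies $Zc=\Phi^Tr_i$. Let $J\subseteq S_{i+1}$ be its spanner, and let $\Phi_J$ be the corresponding columns. By \eqref{eq:spanner} and RIP,
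\begin{equation}\label{eq:step1}
\|\Phi^Tr_i\|_\infty^2\le\|\Phi_J^Tr_i\|_2^2=\|\Phi_J^T\Pi_{S_{i+1}}r_i\|_2^2\le\tfrac54\|\Pi_{S_{i+1}}r_i\|_2^2=\tfrac54(E_i-E_{i+1}).
\end{equation}

\medskip\noindent\emph{Step 2: the residual decreases.}
This step is the usual OMP estimate \cite{Zhang,CDD}. Number the nonzero entries of $v$ outside $S_0$ by decreasing magnitude, padding the list with zeros to length $k$. Let $\theta_j$ be the sum of squares of entries $j,\dots,k$, and put $\theta_{k+1}=0$.

Fix $i<8k$, and let $j\ge0$ be the least index with $\theta_{j+1}\le\frac5{36}E_i$. Let $q_i$ be the number of entries among $1,\dots,j$ whose positions are outside $S_i$. Obtain $w$ from $v$ by deleting entries $j+1,\dots,k$, and put $\Delta=w-w_i$. Then
\[
\|r_i-\Phi\Delta\|_2=\|f-\Phi w\|_2\le\epsilon+\sqrt{\tfrac54\theta_{j+1}}\le\tfrac12\sqrt{E_i}.
\]
In particular $\Delta\ne0$. Squaring, and then using the arithmetic--geometric mean inequality and RIP, gives
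\[
2\langle r_i,\Phi\Delta\rangle\ge\tfrac34E_i+\|\Phi\Delta\|_2^2\ge\sqrt{3E_i}\,\|\Phi\Delta\|_2\ge\tfrac32\sqrt{E_i}\,\|\Delta\|_2.
\]
The vector $\Phi^Tr_i$ vanishes on $S_i$, and $\Delta$ has at most $q_i$ nonzero entries outside $S_i$. Hence $\langle r_i,\Phi\Delta\rangle\le\|\Phi^Tr_i\|_\infty\sqrt{q_i}\,\|\Delta\|_2$. It follows that $q_i\ge1$ and $q_i\|\Phi^Tr_i\|_\infty^2\ge\frac9{16}E_i$. With \eqref{eq:step1}, we get
\begin{equation}\label{eq:step2}
q_i\Bigl(1-\frac{E_{i+1}}{E_i}\Bigr)\ge\frac9{20}.
\end{equation}

\medskip\noindent\emph{Step 3: bounding $q_i$.}
Because the entries are sorted, the $q_i$ entries just counted have sum of squares at least $\theta_{j-q_i+1}-\theta_{j+1}$. By \eqref{eq:missing}, that sum is at most $\frac43(\frac{13}{12})^2E_i=\frac{169}{108}E_i$. Therefore $\theta_{j-q_i+1}\le\frac{46}{27}E_i$. Also $\theta_j>\frac5{36}E_i$, by the choice of $j$. So at least $q_i$ indices $b\in\{1,\dots,k\}$ satisfy
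\begin{equation}\label{eq:band}
\tfrac5{36}E_i<\theta_b\le\tfrac{46}{27}E_i.
\end{equation}

\medskip\noindent\emph{Step 4: summing over rounds.}
For fixed $b$, let $I_b$ be the set of $i<8k$ that satisfy \eqref{eq:band}. It is an interval, on which $E_i$ varies by a factor of at most $184/15$. Bound $1-E_{i+1}/E_i$ by $1$ at the last element of $I_b$, and by $\ln(E_i/E_{i+1})$ at the others. This gives
\[
\sum_{i\in I_b}\Bigl(1-\frac{E_{i+1}}{E_i}\Bigr)\le1+\ln\frac{184}{15}<3.51.
\]
Now sum \eqref{eq:step2} over $i$ and use Step 3:
\[
3.6k\le\sum_{i=0}^{8k-1}q_i\Bigl(1-\frac{E_{i+1}}{E_i}\Bigr)\le\sum_{b=1}^k\sum_{i\in I_b}\Bigl(1-\frac{E_{i+1}}{E_i}\Bigr)<3.51k.
\]
This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:pursuit} with $\Phi=G_p$ and $d=2p+1$. By \eqref{eq:range}, $\supp(z^iu)\subseteq S$ for all $0\le i\le p$. Hence $\supp u\subseteq S^-$, and $(A,u)$ solves \eqref{eq:system}.

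Let $(\hat A,\hat u)$ be any solution, and put $v=\hat Au-A\hat u$. Then $gv=A(\hat Ay-g\hat u)$ vanishes on $W_{2p}$ by \eqref{eq:window}. That is, $G_pv=0$. Both $u$ and $\hat u$ are supported in $S^-$, so $v$ is supported in $S$. Since $|S|\le s$, RIP gives $v=0$. Thus $\hat u/\hat A=u/A$.

If $A$ and $u$ are coprime, reduce $\hat u/\hat A$ to lowest terms and normalize the denominator to have constant term one. If the first spike is followed by $p$ zeros, let $t_0$ be the first index with $x_{t_0}\ne0$. Then $z^{-t_0}x/x_{t_0}\equiv1/A$ modulo $z^{p+1}$. Inverting this truncated series gives $A$, and then $u=Ax$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

We build a filter that turns $k$ spikes into a sum of about $p$ complex exponentials, and then match that sum with the response of a resonant system. Put
\[
r=\lfloor p/2\rfloor,\quad m=(kp)^6,\quad m'=m-2p,\quad n=(3k+1)m,\quad\tau=n+p.
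\]
Taking $C$ large forces $p$ to be large. The $o(\cdot)$ terms below refer to $p\to\infty$, uniformly in $k$ and $\sigma$. Since $g$ can be rescaled at the end, it suffices to obtain RIP for $G_p/\sqrt{m'}$.

\medskip\noindent\emph{Step 1: frequencies.}
Draw $\omega_1,\dots,\omega_r$ independently and uniformly modulo $2\pi$, and put $\Omega=\{\pm\omega_j\}$. With probability $1-O(1/p)$, these $2r$ points are at least $p^{-3}$ apart. Let $F=(r^{-1/2}e^{\mathrm ia\omega_j})_{j\le r,\,|a|<m}$, which has $N=2m-1$ columns. The RIP theorem for bounded orthonormal systems \cite[Theorem 12.31]{FR} says that $\delta_{2\sigma}(F)\le1/20$ with probability at least $1-N^{-\ln^3N}$, provided $r\ge C'\sigma\ln^4N$ for an absolute constant $C'$. Our hypothesis ensures this. Fix frequencies with both properties, and let $K=\operatorname{Re}F^*F$.

Suppose a real vector $b$ satisfies $\|b\|_2\le1$ and $\|b\|_1\le\sqrt\sigma$. Split it into blocks of size $\sigma$ in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|b\|_2+\|b\|_1/\sqrt\sigma\le2$. Hence
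\begin{equation}\label{eq:K}
|b^T(K-I)b|\le4\delta_{2\sigma}(F)\le1/5.
\end{equation}
Let $f_t=(2r)^{-1/2}\sum_{\omega\in\Omega}e^{\mathrm i\omega t}$. This sequence is real and bounded by $\sqrt p$. Summing geometric series and using the separation, we have for every integer interval $D$
\begin{equation}\label{eq:geo}
\sum_{t\in D}f_{t-a}f_{t-a'}=|D|\,K_{aa'}+O(p^4).
\end{equation}

\medskip\noindent\emph{Step 2: a filter with RIP.}
Let $\xi_t$ be independent random signs. Put $g_t=\xi_t$, except for the taps
\begin{equation}\label{eq:taps}
g_{t-3im}=\xi_{t-3im}-\frac1k\sum_{i'=1}^k\xi_{t-3i'm}+\frac{f_t}{\sqrt k},\qquad t\in W_0,\quad1\le i\le k.
\end{equation}
Then $u'=k^{-1/2}\sum_{i=1}^kz^{3im}$ satisfies $gu'=f$ on $W_0$.

Let $\Gamma=G_p^TG_p/m'$. Column $j$ contains a tap from \eqref{eq:taps} only if $j=3im+a$ with $1\le i\le k$ and $|a|<m$. For two such columns $j=3im+a$ and $j'=3i'm+a'$,
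\begin{equation}\label{eq:mean}
\mathbb E\,\Gamma_{jj'}=\mathbf1_{j=j'}+\frac1{km'}\sum_{\substack{t\in W_{2p}\\t-a,\,t-a'\in W_0}}\bigl(f_{t-a}f_{t-a'}-\mathbf1_{a=a'}\bigr).
\end{equation}
For all other pairs, $\mathbb E\,\Gamma_{jj'}=\mathbf1_{j=j'}$.

Group the signs into independent blocks: the tuples $(\xi_{t-3im})_{1\le i\le k}$ for $t\in W_0$, and the remaining single signs. Distinct taps in one column depend on distinct blocks. So $\Gamma_{jj'}$ depends on at most $2m'$ blocks, and each block enters at most two of its terms. Each term is at most $(2+\sqrt p)^2/m'$ in magnitude. By the bounded differences inequality and a union bound, we can fix the signs so that
\[
\max_{j,j'}|\Gamma_{jj'}-\mathbb E\,\Gamma_{jj'}|=O\bigl(p\sqrt{(\log n)/m}\bigr)=o\bigl(1/(kp)\bigr).
\]
Substituting \eqref{eq:geo} into \eqref{eq:mean} incurs a further error $O(p^4/m)=o(1/(kp))$ per entry.

Let $w$ be a $k\sigma$-sparse unit vector, so that $\|w\|_1^2\le k\sigma\le kp$. Put
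\[
b^t_a=\mathbf1_{t-a\in W_0}\;k^{-1/2}\sum_{i=1}^kw_{3im+a},\qquad|a|<m.
\]
The estimates above give
\[
w^T\Gamma w=1+\frac1{m'}\sum_{t\in W_{2p}}(b^t)^T(K-I)b^t+o(1).
\]
Since $\|b^t\|_2\le1$ and $\|b^t\|_1\le\sqrt\sigma$, inequality \eqref{eq:K} yields $\delta_{k\sigma}(G_p/\sqrt{m'})\le1/5+o(1)<1/4$.

\medskip\noindent\emph{Step 3: a second process with the same samples.}
For small $\epsilon>0$, let
\[
A(z)=\prod_{\omega\in\Omega}\bigl(1-(1-\epsilon)e^{\mathrm i\omega}z\bigr),\qquad x=\epsilon/A.
\]
This is a real stable process of order $2r$, driven by one spike. Define $\tilde f$ on $W_0$ by setting $\tilde f=f$ at the first $2r$ times and requiring $A\tilde f=\epsilon g$ on $W_{2r}$. As $\epsilon\to0$, we have $\tilde f\to f$ on $W_0$. Replace $f$ by $\tilde f$ in \eqref{eq:taps}. This does not alter $g$ on $W_0$, and for small $\epsilon$ it preserves RIP. Now $gu'=\tilde f$ on $W_0$, so $A(gx-gu')=0$ on $W_{2r}$.

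The sequences on $W_0$ that satisfy this homogeneous recurrence form a space of dimension $2r$. It contains the restrictions of $B/A$ for all $\deg B<2r$, and these exhaust it. Indeed, if such a $B/A$ vanishes on $W_0$, then it vanishes at all later times, so it is a polynomial and $B=0$.

Hence $gx-gu'=\epsilon B/A$ on $W_0$ for some $B$ with $\deg B<2r$. Replace $g$ by $g-B$. The taps $g_0,\dots,g_{2r-1}$ occur neither in $G_p$ nor in the samples of $gu'$. So RIP is preserved, and now $gx=gu'$ on $W_0$. The processes $x$ and $u'/1$ differ at time $0$. \qed

\section{Proof of Theorem \ref{thm:noise}}\label{sec:p3}

Multiply $A$ and $u$ by a common constant so that $\|A\|_\T=1$. Then $\|A\|_2\le1$, and $|A|\ge1/\kappa$ on the unit circle.

We first bound $\|A\|_*$. For $0\le i\le p$, the restriction of $z^iA\tilde y$ to $W_{2p}$ lies in the range of the noisy data matrix. By \eqref{eq:window}, it is within $\eta$ of $G_p(z^iu)$. Lemma~\ref{lem:pursuit} gives $\|(z^iu)_{S^c}\|_2\le16\eta$. Every spike position $t\notin S^-$ has $t+i\notin S$ for some such $i$. So $w=u-u_{S^-}$ satisfies $\|w\|_2\le16\sqrt{p+1}\,\eta$.

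RIP forces $G_p$ to have at least $p$ rows. Thus $W_p$ is covered by $W_{2p}$ and $W_{2p}-p$, and
\[
\|gw\|_{W_p}^2\le\|G_pw\|_2^2+\|G_p(z^pw)\|_2^2\le\tfrac52\|w\|_2^2.
\]
Since $u_A$ fits at least as well as $u_{S^-}$, and $A\tilde y-gu_{S^-}=Ae+gw$, we obtain
\begin{equation}\label{eq:star}
\|A\|_*\le1+\eta^{-1}\bigl(\eta+\|gw\|_{W_p}\bigr)\le27\sqrt{p+1}.
\end{equation}

Next put $v_i=Au_{B_i}-B_iu$. Then $gv_i=A(gu_{B_i}-B_i\tilde y+B_ie)$. By \eqref{eq:window}, Cauchy--Schwarz and $\|B_i\|_*=1$,
\[
\|G_pv_i\|_2\le\|B_i\tilde y-gu_{B_i}\|_{W_p}+\sqrt{p+1}\,\|B_i\|_2\,\eta\le\sqrt{p+2}\,\eta.
\]
The vector $v_i$ has at most $|S|+k(p+1)\le s$ nonzero entries. Hence $\|v_i\|_2^2\le\frac43(p+2)\eta^2$.

Finally, expanding $A$ in the orthonormal basis gives $|A(z)|^2\le\|A\|_*^2\sum_i|B_i(z)|^2$. On the unit circle, \eqref{eq:xhat} therefore yields
\[
|\hat x-x|^2=\biggl|\frac{\sum_i\overline{B_i}\,v_i}{A\sum_i|B_i|^2}\biggr|^2\le\frac{\sum_i|v_i|^2}{|A|^2\sum_i|B_i|^2}\le\kappa^4\|A\|_*^2\sum_i|v_i|^2.
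\]
Integrating and using \eqref{eq:star} gives $\|\hat x-x\|_2\le\frac{54}{\sqrt3}(p+1)\sqrt{p+2}\,\kappa^2\eta$. Since $54/\sqrt3<32$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:lp}}\label{sec:p4}

We use a multiple of $A$ that is close to the identity filter. In case (i) it is a product of Hal\'asz polynomials, a device from the theory of power sums \cite{Halasz,Kos}. Related one-sided filters are studied in \cite{Ostrovskii}.

\begin{lem}\label{lem:Q}
Under (i) or (ii), there is a real polynomial $R$ with $R(0)=1$ and $\deg R\le L-p$ such that $Q=RA$ satisfies $\|Q-1\|_2^2\le1/5$.
\end{lem}

\begin{proof}
In case (ii), let $R=\sum_{t\le L-p}h_tz^t$. Then $1-Q=A(h-R)$. The poles lie in the unit disc, so $\|A\|_\T\le2^p$. Hence $\|Q-1\|_2\le2^pM\rho^{L-p+1}/\sqrt{1-\rho^2}\le1/\sqrt5$.

For case (i) we use the theorem of Lachance, Saff and Varga \cite{LSV}: for each $d\ge1$ there is a polynomial $P$ of degree at most $d$ with
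\[
P(0)=1,\qquad P(1)=0,\qquad\|P\|_\T\le\sec^{d+1}\frac{\pi}{2d+2}.
\]
Taking real parts of the coefficients, we may assume that $P$ is real. Let $d=14p$, write $P=(1-z)P_1$, and put $R(z)=\prod_jP_1(\alpha_jz)$. This polynomial is real and has degree at most $p(d-1)=L-p$. Moreover $Q(z)=\prod_jP(\alpha_jz)$. By the maximum principle, and since $\tan\theta\le1.004\,\theta$ for $0\le\theta\le\pi/30$,
\[
\ln\|Q\|_2^2\le2p\ln\|P\|_\T\le p(d+1)\tan^2\frac{\pi}{2d+2}\le\frac{2.49\,p}{d+1}<\ln\frac65.
\]
As $Q(0)=1$, we have $\|Q-1\|_2^2=\|Q\|_2^2-1\le1/5$.
\end{proof}

Let $(\hat A,\hat u)$ be feasible for \eqref{eq:lp} with $\|\hat u\|_1\le\|u\|_1$. Put $T=\supp u$ and $\mu=\|\hat u_{T^c}\|_1$. The triangle inequality gives $\mu\le\|(\hat u-u)_T\|_1$.

Put $v=Q\hat u-R\hat Au$. Then $gv=Q(g\hat u-\hat Ay)$ vanishes on $W_{p+L}$, so $G_Lv=0$. The set $\Lambda=T+\{0,\dots,L\}$ has at most $s'=k(L+1)$ elements. Outside $\Lambda$, the vector $v$ equals $Q\hat u_{T^c}$. Hence
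\[
\|v_{\Lambda^c}\|_1\le\|Q\|_1\mu\le\sqrt{6(L+1)/5}\;\mu.
\]
For a null vector $v$ of a matrix with $\delta_{2s'}\le\delta$, and for $|\Lambda|\le s'$, Cand\`es \cite[proof of Theorem 1.2]{Candes} shows that $\|v_\Lambda\|_2\le\frac{\sqrt2\delta}{1-\delta}\|v_{\Lambda^c}\|_1/\sqrt{s'}$. With $\delta=1/4$ this gives
\[
\|v_T\|_1\le\sqrt k\,\|v_\Lambda\|_2\le\tfrac{\sqrt2}{3}\sqrt{6/5}\;\mu\le0.52\,\mu.
\]
For $t\in T$, the separation implies
\[
v_t=\hat u_t-u_t+\sum_{i=1}^LQ_i\,\hat u_{t-i}.
\]
The indices $t-i$ that appear here are all distinct and lie outside $T$. Therefore
\[
\mu\le\|(\hat u-u)_T\|_1\le\|v_T\|_1+\|Q-1\|_\infty\,\mu\le0.97\,\mu.
\]
So $\mu=0$, $\hat u=u$ and $v=0$. Finally, $v=R(A-\hat A)u$ and $u\ne0$ give $\hat A=A$. \qed

\end{document}
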